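\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}

\title{Rank Truncation in Block Conjugate Gradients:\\
A Sharp Small-Threshold Rate, Longer Recurrences,\\
and a Floating-Point Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block Krylov methods remove nearly dependent directions by discarding singular
values below a relative threshold $\tau$. In block Lanczos this is known to
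act as a small backward error. We show that the corresponding statement is
false for the breakdown-free block Conjugate Gradient (CG) method. For every
condition number $\kappa>1$ and every $0<\tau\le\kappa^{-2}$, we construct a
system of order six with three right-hand sides and two distinct eigenvalues.
In exact arithmetic one direction is discarded, after which the error
decreases by exactly $\zeta=(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$ per step.
An upper bound for all inputs shows that, for a fixed number of right-hand
sides, no worse asymptotic factor is possible as $\tau\downarrow0$. The
worst-case iteration count for accuracy $\eps$ is therefore about
$(\kappa/4)\ln(1/\eps)$, whereas it is $O(\sqrt\kappa\ln(1/\eps))$ at
$\tau=0$. For large $\kappa$ and sufficiently small thresholds, conjugation
against any fixed number of earlier blocks leaves the count linear in
$\kappa$.

A conserved Wronskian carries the lower bound to floating-point arithmetic.
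Under standard error bounds, a system of order four with large $\kappa$ needs
$\Omega(\kappa\ln(1/\eps))$ steps, even for a threshold of the order of the
unit roundoff. Here $\eps$ must exceed the threshold and the roundoff by a
power of $\kappa$ and a logarithmic factor. In exact arithmetic, a rate
$1-O(1/\kappa)$ also occurs with orthonormal right-hand sides, and after one
arbitrarily small error in Dubrulle's recurrence with orthonormal search
directions.
\end{abstract}

\section{Introduction}

Block CG solves $AX=B$ for a symmetric positive definite matrix
$A\in\R^{n\times n}$ and several right-hand sides $B\in\R^{n\times s}$
\cite{OLeary}. In exact arithmetic its iterates are the Galerkin
approximations from the block Krylov spaces of $A$ and $B$, and block Lanczos
produces the same approximations. With $\kappa=\kappa_2(A)$, the energy norm
of the error after $k$ steps is at most
\begin{equation}
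 2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k
 \label{eq:chebyshev}
\end{equation}
times its initial value \cite[Sec.~6.11]{Saad}.

The columns of a block become nearly dependent when some combination of the
systems converges faster than the others. Nikishin and Yeremin \cite{NY} and
Birk and Frommer \cite{BF} reduce the block size and keep information about
the removed vectors. Dubrulle \cite{Dubrulle} keeps the block size and
orthonormalizes either the residuals or the search directions. Tich\'y,
Meurant, and \v{S}imonov\'a \cite{TMS} compare these forms and recommend the
first. The breakdown-free method of Ji and Li \cite{JiLi} replaces each block
of directions by an orthonormal basis of its range. When the rank is
determined exactly, the Galerkin property is preserved. An implementation has
to determine the rank with a positive threshold.

For block Lanczos, the effect of a threshold is understood. Greenbaum
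\cite{Greenbaum} showed that a perturbed Lanczos recurrence is an exact
recurrence for a larger matrix with nearby eigenvalues. \v{S}imonov\'a and
Tich\'y \cite{ST} gave a conditional block version, and Chen \cite{Chen} gave
a closed-form scalar construction. Sinha \cite[Theorems~5 and~6]{Sinha}
extended that construction to blocks whose size is chosen by a truncated
singular value decomposition (SVD); see also \cite{Knyazev}. The discarded
singular values enter his analysis as one more local error. After $k$ steps,
the computed coefficients are exact for $I_k\otimes A+\Delta$, where $\Delta$
is bounded by a polynomial in $k$ times the local errors.

Sinha also shows that a common spectral enclosure gives single-vector CG and
Lanczos a common bound of the form \eqref{eq:chebyshev}
\cite[Proposition~4]{Sinha}. His example separating the two methods has
$\kappa\ge16/u^2$, where $u$ is the unit roundoff \cite[Theorem~3]{Sinha}.
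He points to the recurrences of Dubrulle and of Ji and Li as a setting with
related rank questions \cite[Sec.~7]{Sinha}. One might therefore expect his
variable-block model to extend to truncated block CG when the threshold and
the roundoff are small.

We show that it does not, and we determine the rate that replaces
\eqref{eq:chebyshev}. Define
\begin{equation}
 \zeta(\kappa)=\frac{\kappa-1}{\sqrt{\kappa^2+6\kappa+1}}
 =1-\frac4\kappa+O(\kappa^{-2}).
 \label{eq:zeta}
\end{equation}
This is the Chebyshev factor per step for CG restarted every two steps. In
exact arithmetic, and for a fixed number $s\ge3$ of right-hand sides, the
worst asymptotic factor of the breakdown-free method tends to $\zeta(\kappa)$
as the threshold decreases to zero (Theorems~\ref{thm:upper}
and~\ref{thm:sharp}). An enlarged exact model of the extremal run needs
condition number at least $\kappa^2/4$. Theorem~\ref{thm:window} treats
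longer recurrences. Theorem~\ref{thm:float} gives a lower bound of the same
order for every sequence of rounding errors within the usual bounds, down to
a stated accuracy.

The closest earlier results concern single-vector CG with an incorrect first
direction. Crowder and Wolfe \cite{CW} gave an example in which each step
rotates and shrinks the residual, so that convergence is linear. Powell
\cite{Powell} showed that such an iteration either terminates or converges
only linearly. We borrow the idea of a rotating orbit from Crowder and Wolfe.
Our contribution is to identify the slowest orbit, to reach it from a correct
start by an arbitrarily small truncation, and to show that slow convergence
survives rounding. Knyazev and Lashuk \cite{KL} obtained the steepest-descent
rate for CG by a different mechanism, in which the preconditioner changes at
every step.

\section{Algorithm and local relations}

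For blocks $X$ and $Y$, write $\langle X,Y\rangle=\operatorname{tr}X^TY$ and
$\langle X,Y\rangle_A=\langle X,AY\rangle$. The associated norms are
$\|\cdot\|$ and $\|\cdot\|_A$. The spectral norm is $\|\cdot\|_2$, the
singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $X^{(j)}$ is column
$j$ of $X$. Conjugate means orthogonal in $\langle\cdot,\cdot\rangle_A$.

Let $\Pi_\cW$ be the $A$-orthogonal projector onto a subspace $\cW$. A
Galerkin step over $\cW$ maps a residual $r$ to $(I-\Pi_\cW^T)r$. The maps
$I-\Pi_\cW$ are contractions in the $A$-norm. Any product of them, and its
transpose, therefore has spectral norm at most $\sqrt\kappa$.

\begin{algorithm}[htbp]
\caption{Block CG with truncated search directions}
\label{alg}
\begin{algorithmic}[1]
\Statex Given $A$, $B$, a threshold $0\le\tau<1$, and a recurrence length $m\ge1$.
\State $X_0\gets0$, \ $R_0\gets B$
\For{$k=0,1,\ldots$, as long as $R_k\ne0$,}
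 \State $Z_k\gets R_k-\sum_{j=\max\{0,k-m\}}^{k-1}P_j(P_j^TAP_j)^{-1}(AP_j)^TR_k$
 \State $P_k\gets$ the left singular vectors of $Z_k$ with singular values $>\tau\sigma_1(Z_k)$
 \State $\Gamma_k\gets(P_k^TAP_k)^{-1}P_k^TR_k$
 \State $X_{k+1}\gets X_k+P_k\Gamma_k$, \ $R_{k+1}\gets R_k-AP_k\Gamma_k$
\EndFor
\end{algorithmic}
\end{algorithm}

For $m=1$, Algorithm~\ref{alg} is the unpreconditioned method of Ji and Li,
with the basis computed by an SVD and a relative threshold. We call
$\tau\sigma_1(Z_k)$ the cutoff. Put $\cP_k=\operatorname{range}P_k$,
$\Pi_k=\Pi_{\cP_k}$, and $E_k=A^{-1}B-X_k$, with $E_k=0$ after termination.
Arithmetic is exact except in Section~\ref{sec:float}.

For every threshold,
\begin{equation}
 P_k^TAP_j=0\quad(0<k-j\le m),\qquad
 R_k^TP_j=0\quad(0<k-j\le m+1).
 \label{eq:local}
\end{equation}
Indeed, by induction the spaces in line~3 are mutually conjugate, so the sum
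in that line is the $A$-orthogonal projection of $R_k$ onto their span. The
first relation follows from $\cP_k\subseteq\operatorname{range}Z_k$, and the
second from line~6. In particular, $R_k^TZ_k=R_k^TR_k$, so $R_k$ and $Z_k$
have the same rank.

If $A$ is a direct sum and each column of $B$ lies in one summand, then
$Z_kZ_k^T$ is block diagonal. The iteration splits, and the summands interact
only through the cutoff.

\section{Convergence over two steps}

We first bound the error for all inputs, using only \eqref{eq:local} and the
size of the discarded part.

\begin{theorem}[A two-step bound]
\label{thm:upper}
Let $m\ge1$, suppose $\theta=\tau\kappa\sqrt s<1$, and put
\[
 K=\frac{(\kappa+1)^2}{4\kappa}\left(\frac{1+\theta}{1-\theta}\right)^2 .
\]
Then Algorithm~\ref{alg} satisfies, in exact arithmetic,
\[
 \|E_{k+1}\|_A\le\frac{K-1}{K+1}\,\|E_{k-1}\|_A\qquad(k\ge1).
\]
At $\theta=0$ the factor equals $\zeta(\kappa)^2$.
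\end{theorem}

\begin{proof}
We may assume $R_k\ne0$. Put $\phi_j=\|E_j\|_A^2$, $D_j=\Pi_jE_j$, and
$d_j=\|D_j\|_A$, so that $d_j^2=\phi_j-\phi_{j+1}$. Write $Z_j=Z_j'+W_j$,
where $Z_j'$ is the truncated SVD. It equals $Z_j$ multiplied on the right by
an orthogonal projector, so $\|Z_j'\|_A\le\|Z_j\|_A$. The discarded part
satisfies
\[
 \|W_j\|\le\sqrt s\,\tau\|Z_j\|_2\le\theta\kappa^{-1/2}\|R_j\|.
\]
Since $\langle R_j,Z_j\rangle=\|R_j\|^2$ and the columns of $Z_j'$ lie in
$\cP_j$,
\begin{equation}
 (1-\theta)\|R_j\|^2\le\langle R_j,Z_j'\rangle
 =\langle D_j,Z_j'\rangle_A\le d_j\|Z_j\|_A .
 \label{eq:forward}
\end{equation}
In particular, $d_{k-1}$ and $d_k$ are positive.

The columns of $R_{k-1}-W_{k-1}$ lie in the sum of the $\cP_j$ with
$k-1-m\le j\le k-1$. They are orthogonal to $R_k$ by \eqref{eq:local}. Using
$R_{k-1}=R_k+AD_{k-1}$, we obtain
\[
 \langle R_k,R_{k-1}\rangle
 \le\theta\kappa^{-1/2}\|R_k\|\bigl(\|R_k\|+\|A\|_2^{1/2}d_{k-1}\bigr)
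 \le\theta\|R_k\|^2+\theta d_{k-1}\|R_k\|_A .
\]
Put $Y_k=R_k-Z_k$. Since $Z_k$ is conjugate to $D_{k-1}$, we have
$\|R_k\|^2=\langle R_k,R_{k-1}\rangle-\langle Y_k,D_{k-1}\rangle_A$. Hence
\begin{equation}
 (1-\theta)\|R_k\|^2\le d_{k-1}\bigl(\|Y_k\|_A+\theta\|R_k\|_A\bigr).
 \label{eq:backward}
\end{equation}
Now $\|Y_k\|_A^2+\|Z_k\|_A^2=\|R_k\|_A^2$, so \eqref{eq:forward},
\eqref{eq:backward}, and the triangle inequality in $\R^2$ give
\[
 (1-\theta)^2\|R_k\|^4(d_{k-1}^{-2}+d_k^{-2})\le(1+\theta)^2\|R_k\|_A^2 .
\]
The Kantorovich inequality \cite[Sec.~5.3]{Saad} for $I_s\otimes A$ states
that $\phi_k\|R_k\|_A^2\le\frac{(\kappa+1)^2}{4\kappa}\|R_k\|^4$. Therefore
$\phi_k(d_{k-1}^{-2}+d_k^{-2})\le K$. With $x_j=\phi_j/d_j^2\ge1$, this reads
$x_{k-1}+x_k\le K+1$. The inequalities between the means give
\[
 \frac{\phi_{k+1}}{\phi_{k-1}}
 =\Bigl(1-\frac1{x_{k-1}}\Bigr)\Bigl(1-\frac1{x_k}\Bigr)
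 \le\Bigl(1-\frac2{x_{k-1}+x_k}\Bigr)^2
 \le\Bigl(\frac{K-1}{K+1}\Bigr)^2 .\qedhere
\]
\end{proof}

Two-step estimates of this kind are known for locally optimal CG eigensolvers
\cite{Ovtchinnikov}, and we claim no novelty for the argument at $\theta=0$.
The next section shows that the bound cannot be improved for small positive
thresholds when $m=1$.

\section{Slow orbits in exact arithmetic}

\subsection{A self-similar orbit}

Fix $M=m+1$ and $0<\zeta<1$, and define $\psi\in(0,\pi/2)$ by
$\cos\psi=\zeta^M$. Identify $\R^{2M}$ with $\C^M$, with inner product
$\operatorname{Re}x^*y$. All spans are real. Define an orthogonal map $Q$ and
a symmetric positive definite map $A_0$ by
\[
 Qe_j=e_{j+1}\quad(j<M),\qquad Qe_M=e^{\ii\psi}e_1,\qquad
 A_0=(I-\zeta Q)(I-\zeta Q^{-1}),
\]
where $Q$ is complex linear. Since $Q^M=e^{\ii\psi}I$, the eigenvalues of
$A_0$ are
\begin{equation}
 1+\zeta^2-2\zeta\cos\frac{\psi+2\pi j}{M},\qquad 0\le j<M,
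 \label{eq:eigs}
\end{equation}
each counted twice. For integers $k$, put
\[
 r_k=(\zeta Q)^{k-1}e_1,\qquad z_k=(I-\zeta Q^{-1})^{-1}r_k .
\]
The space $\cU=\ii\R^M$ is the orthogonal complement of $r_1,\ldots,r_M$.

\begin{lemma}[Properties of the orbit]
\label{lem:orbit}
For every $k$, the vector $z_k$ is orthogonal to $r_{k+1},\ldots,r_{k+M}$,
and a Galerkin step along $z_k$ maps $r_k$ to $r_{k+1}$. Define
\[
 \cW_k=\cU+\spn\{z_1,\ldots,z_{k-1}\}\quad(1\le k\le m),\qquad
 \cW_k=\spn\{z_{k-m},\ldots,z_{k-1}\}\quad(k>m).
\]
Then $(I-\Pi_{\cW_k})r_k=z_k$ for $k\ge1$.
\end{lemma}

\begin{proof}
The definitions and $z_k=\zeta Qz_{k-1}$ give
\begin{equation}
 A_0z_k=r_k-r_{k+1},\qquad z_k=r_k+\zeta^2z_{k-1}.
 \label{eq:orbit}
\end{equation}
Put $\xi=\zeta^Me^{\ii\psi}$, so that $\operatorname{Re}\xi=|\xi|^2$. For
$1\le l\le M$, the Neumann series for $z_k$ gives
\[
 \langle z_k,r_{k+l}\rangle
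 =\zeta^{2k-2}\sum_{j\ge0}\zeta^{j+l}\langle e_1,Q^{j+l}e_1\rangle
 =\zeta^{2k-2}\operatorname{Re}\frac{\xi}{1-\xi}=0 .
\]
With \eqref{eq:orbit}, this proves the assertion about the Galerkin step. It
also shows that $z_k$ is conjugate to $z_{k-m},\ldots,z_{k-1}$ and that
$z_0\in\cU$. For $1\le k\le m$, the vector $A_0z_k$ is real, so $z_k$ is
conjugate to $\cU$. In all cases $z_k$ is conjugate to $\cW_k$, and
$r_k-z_k=-\zeta^2z_{k-1}\in\cW_k$.
\end{proof}

We will enter this orbit by a block step over $\cU$. Write $A_0=S+\ii T$ with
real matrices $S$ and $T$. The spectrum of $S$ lies between the extreme
eigenvalues of $A_0$, and
\[
 T=\beta(e_Me_1^T-e_1e_M^T),\qquad\beta=\zeta\sin\psi .
\]
Since $A_0(\ii y)=\ii Sy-Ty$ for real $y$, the Galerkin step over $\cU$ is
\begin{equation}
 (I-\Pi_\cU^T)\,\ii Sy=Ty .
 \label{eq:entry}
\end{equation}

\subsection{The sharp rate}

\begin{theorem}[One truncation gives the two-step rate]
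\label{thm:sharp}
Let $\kappa>1$, $0<\tau\le\kappa^{-2}$, and $m=1$. There are a symmetric
positive definite $A\in\R^{6\times6}$, with two distinct eigenvalues and
condition number $\kappa$, and a block $B\in\R^{6\times3}$ with the following
property. In exact arithmetic, Algorithm~\ref{alg} discards exactly one
nonzero singular value, never terminates, and satisfies
\[
 \|E_{k+1}\|_A=\zeta(\kappa)\|E_k\|_A,\qquad
 \|R_{k+1}\|=\zeta(\kappa)\|R_k\|\qquad(k\ge2).
\]
With threshold zero, it solves the same system in two steps.
\end{theorem}

\begin{proof}
Take $M=2$ and $\zeta=\zeta(\kappa)$. By \eqref{eq:eigs}, the eigenvalues of
$A_0$ are $(1+\zeta^2)(1\pm\omega)$ with $\omega^2=2\zeta^2/(1+\zeta^2)$.
Equation~\eqref{eq:zeta} gives $\omega=(\kappa-1)/(\kappa+1)$, so
$\kappa_2(A_0)=\kappa$.

The vectors $f_\pm=(e_1\pm e_2)/\sqrt2$ satisfy $Sf_\pm=a_\pm f_\pm$ and
$Tf_\pm=\mp\beta f_\mp$, where $a_\pm=(1+\zeta^2)(1\mp\zeta)$. The planes
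$\mathcal H_\pm=\spn\{\ii f_\pm,f_\mp\}$ are thus orthogonal and invariant,
and $A_0$ acts on them as
\[
 A_\pm=\begin{bmatrix}a_\pm&\pm\beta\\ \pm\beta&a_\mp\end{bmatrix}.
\]
Let $L$ be the restriction of $(I-\Pi_\cU)(I-\Pi_\cU^T)$ to $\cU$. After a
first step over $\cU$, it maps a right-hand side to its column in $Z_1$. We
have $L(\ii f_\pm)\in\mathcal H_\pm$, so the singular values of $L$ are
\[
 g_\pm=\|L(\ii f_\pm)\|=\frac{\beta}{a_\pm}\sqrt{1+\beta^2/a_\pm^2}.
\]
The numbers $a_+<a_-$ lie strictly between the eigenvalues of $A_+$.
Therefore $\ell=g_+/g_-$ satisfies $1<\ell\le(a_-/a_+)^2<\kappa^2$, and
$t=\tau\ell<1$.

Here $T$ is invertible, so \eqref{eq:entry} and Lemma~\ref{lem:orbit} give
$b_1\in\cU$ with residual $r_1/\|z_1\|$ and $Lb_1=z_1/\|z_1\|$. Choose
$b_2\in\cU$ so that $Lb_2$ is a unit vector orthogonal to $z_1$. Set
\[
 A=A_0\oplus A_+,\qquad
 B=\begin{bmatrix}b_1&tb_2&0\\0&0&b_3\end{bmatrix},\qquad
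 b_3=(1/g_-,0)^T .
\]
The third column serves to control the cutoff.

For real $x,y$ with $x^2+y^2=1$,
\[
 \frac{t}{g_+}\le\frac{\sqrt{x^2+t^2y^2}}{g_+}\le\|xb_1+tyb_2\|\le\frac1{g_-}.
\]
The first two inequalities are both equalities only if $x=0$ and $b_2$ is
parallel to $\ii f_+$. Then $b_1$ would be parallel to $\ii f_-$, and $r_1=e_1$
would lie in $\mathcal H_-$, which is false. Hence $\sigma_1(B)=1/g_-$ and
$\sigma_3(B)>t/g_+=\tau\sigma_1(B)$. All three directions are retained at
step zero.

The columns of $Z_1$ are orthogonal, with norms $1$, $t$, and $\ell$. The
cutoff is $\tau\ell=t$, so exactly the second column is discarded. A slightly
smaller $t$ gives the same two decisions without a tie.

After the next step, the system with $A_+$ is solved. By \eqref{eq:local},
the other two residuals are orthogonal to the three-dimensional space
$\cU+\spn\{z_1\}$, so they are multiples of $r_2$. The first is
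$r_2/\|z_1\|$. Thus $R_2=r_2y^T$ for some $y\ne0$, and Lemma~\ref{lem:orbit}
gives $R_k=r_ky^T$ and $Z_k=z_ky^T$ for all $k\ge2$. The norm identities
follow because $Q$ is orthogonal and commutes with $A_0$. With threshold
zero, $\cP_0+\cP_1=\R^6$ and $R_2=0$.
\end{proof}

Fix $s\ge3$, adding zero columns to the example if necessary.
Theorems~\ref{thm:upper} and~\ref{thm:sharp} give, for $m=1$,
\[
 \lim_{\tau\downarrow0}\ \sup_{\kappa_2(A)\le\kappa,\ B}\
 \limsup_{k\to\infty}\|E_k\|_A^{1/k}=\zeta(\kappa).
\]

Single-vector CG solves each system of the example in two steps. So does
block Lanczos, whose coupling block has all its singular values equal to
$\beta$, independently of $\tau$. The two block methods differ in what they
truncate. Lanczos tests the current coupling block. The matrix $Z_k$ also
carries the scaling of the right-hand sides and of all earlier steps, so it
can have a tiny singular value in a direction that is still strongly coupled
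to the others.

\begin{corollary}[No nearby enlarged model]
\label{cor:model}
Consider the run in Theorem~\ref{thm:sharp}, and let $\lambda_{\min}$ and
$\lambda_{\max}$ be the eigenvalues of $A$. Let $0\le\delta<\lambda_{\min}$.
Suppose that, for each $k$, the ratio $\|R_k\|/\|R_0\|$ is at most $C_k$ times
the relative residual after $k$ steps of exact block CG on some symmetric
matrix with spectrum in $[\lambda_{\min}-\delta,\lambda_{\max}+\delta]$. If
$C_k^{1/k}\to1$, then
\[
 \widehat\kappa:=\frac{\lambda_{\max}+\delta}{\lambda_{\min}-\delta}
 \ge\frac{\kappa^2}{4},\qquad
 \delta\ge\Bigl(1-\frac8\kappa\Bigr)\lambda_{\min}.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:chebyshev} to the models and take $k$th roots. This gives
\[
 \sqrt{\widehat\kappa}\ge\frac{1+\zeta}{1-\zeta}
 =\frac{\bigl(\sqrt{\kappa^2+6\kappa+1}+\kappa-1\bigr)^2}{8\kappa}
 \ge\frac\kappa2 .
\]
The second inequality follows from $\lambda_{\max}+\delta\le2\lambda_{\max}$.
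\end{proof}

\subsection{Longer recurrences}

One local projection per step suffices for Sinha's Lanczos recurrence. For
Algorithm~\ref{alg}, no fixed amount of local conjugation restores the
dependence on $\sqrt\kappa$.

\begin{theorem}[A lower bound for every fixed recurrence length]
\label{thm:window}
Fix $m\ge2$. For every sufficiently large $\kappa$, there are a symmetric
positive definite $A$ of order $3(m+1)$ with $\kappa_2(A)\le\kappa$ and a
number
\[
 \zeta=1-\frac{2(m+1)+o(1)}{\kappa}\qquad(\kappa\to\infty)
\]
with the following property. For every $k_*$ there is $\tau_0>0$ such that,
for each $0<\tau\le\tau_0$, some $B$ with $m+2$ columns gives, in exact
arithmetic,
\[
 \|R_k\|_2\ge\frac{\zeta^k}{2\sqrt\kappa}\,\|B\|_2\qquad(1\le k\le k_*).
\]
\end{theorem}

\begin{proof}
Constants in $O(\cdot)$ depend only on $m$. Let $\lambda$ be the smallest
number in \eqref{eq:eigs}. As $\zeta\to1$, we have $\psi^2\sim2M(1-\zeta)$
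and $\lambda\sim\psi^2/M^2$. Choose $\zeta$ so that $\lambda=4/\kappa$. Then
$\zeta$ has the stated form, $\beta\sim M\sqrt\lambda$, and the spectrum of
$A_0$ lies in $[\lambda,4]$.

We first construct a summand that keeps the cutoff high for $m$ steps. Put
$\ell=1/(M\sqrt\lambda)\ge1$. Let $G\in\R^{M\times M}$ be lower bidiagonal,
with diagonal $(1/\ell,1,\ldots,1)$ and subdiagonal entries $-1$. The lower
triangle of $G^{-1}$ has entries $\ell$ in its first column and $1$
elsewhere. Hence the spectrum of $GG^T$ lies in $[\lambda,4]$. The columns of
the upper triangular matrix $G^{-T}$ are conjugate for $GG^T$. CG with
right-hand side $e_1$ therefore has residual $\ell e_{k+1}$ and direction
$\ell G^{-T}e_{k+1}$ at steps $1\le k\le m$, and it terminates after $M$
steps. Each of these directions has norm at least $\ell^2$.

Put $t=8\tau/\lambda$, assume $t\le1$, and set
\[
 A=A_0\oplus GG^T,\qquad
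 B=\frac1\beta\begin{bmatrix}\ii S\,[-e_M,\ te_1,\ e_2,\ldots,e_{M-1}]&0\\
 0&4e_1\end{bmatrix}.
\]
The largest singular value of $B$ is $4/\beta$, and the smallest is at least
$t\lambda/\beta=8\tau/\beta$. All directions are retained at step zero. By
\eqref{eq:entry}, the residuals in the first summand are then
$r_1,te_M,0,\ldots,0$. If the direction in the second summand is retained at
each step, the cutoff at steps $1,\ldots,m$ is at least
\begin{equation}
 4\tau\ell^2/\beta=t/(2M^2\beta).
 \label{eq:cutoff}
\end{equation}

For $1\le k\le m$, put $y_k=(I-\Pi_{\cW_k})e_M$. We claim that
$\|y_k-\gamma z_k\|=O(1)$ for some real $\gamma$. By Lemma~\ref{lem:orbit},
the vectors $y_k-e_M$ and $z_k$ are orthogonal to $e_M$, so their last complex
coordinates are purely imaginary. Both have $A_0$-norm at most $2$. The last
coordinate of $y_k-e_M$ thus has modulus at most $2/\sqrt\lambda$. By the
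Neumann series, that of $z_k$ has modulus
$\zeta^{2k-1}/|1-\xi|=\zeta^{2k-1}/\sin\psi$. Some real $\gamma=O(1)$
therefore makes the last coordinate of $x=y_k-e_M-\gamma z_k$ vanish. Since
\[
 |x_{j+1}-\zeta x_j|\le\|(I-\zeta Q)x\|=\|x\|_{A_0}=O(1),
\]
we obtain $\|x\|=O(1)$, which proves the claim. Take $\kappa$ so large that
$\|y_k-\gamma z_k\|<1/(2M^2\beta)$.

Now fix $\kappa$ and let $\tau\to0$. Let $1\le k\le m$, and suppose that the
search spaces in the first summand at steps $1\le j<k$ are lines tending to
$\spn\{z_j\}$. Since $e_M$ is orthogonal to these $z_j$, we have
$R_k^{(2)}/t\to e_M$. Hence $Z_k^{(1)}\to z_k$ and $Z_k^{(2)}/t\to y_k$. By
the claim, the second singular value in this summand is below
\eqref{eq:cutoff} for small $\tau$. The cutoff tends to zero, so the leading
direction of each summand is retained. In the first summand its span tends to
$\spn\{z_k\}$, which continues the induction.

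At step $M$, the second summand is solved. By \eqref{eq:local}, the other
residuals are orthogonal to a subspace of dimension $2M-1$ in the first
summand. From then on the residual block has rank at most one, and the
iteration depends continuously on its first column and the preceding
directions. Lemma~\ref{lem:orbit} gives $R_k^{(1)}\to r_k$ for each fixed
$k$. For small $\tau$ and $k\le k_*$, we conclude that
$\|R_k\|_2/\|B\|_2\ge\beta\zeta^k/8$. Finally,
$\beta\sim2M/\sqrt\kappa$ and $M\ge3$.
\end{proof}

\section{Truncated block CG in finite precision}

From now on $m=1$. Rounding errors move the iteration off any prescribed
orbit. We therefore replace the explicit orbit by a conserved quantity that
forces slow convergence wherever it is large.

\subsection{A conserved quantity}

Let $v_1,v_2$ be orthonormal eigenvectors of $A$ for the same eigenvalue, and
define
\[
 [x,y]=(v_1^Tx)(v_2^Ty)-(v_2^Tx)(v_1^Ty).
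\]
Then $|[x,y]|\le\|x\|\|y\|$ and $[Ax,x]=0$. A state is a pair $(r,\cW)$
consisting of a nonzero vector and a subspace orthogonal to it. Associate
with it
\[
 z=(I-\Pi_\cW)r,\qquad J=\frac{|[r,z]|}{\|r\|^2},\qquad
 h=\frac{\|r\|^2}{\|z\|}.
\]
These satisfy
\begin{equation}
 J\|r\|\le\|z\|\le\sqrt\kappa\,\|r\|,\qquad \|r\|\ge Jh .
 \label{eq:state}
\end{equation}
The successor of the state is $(r^+,\spn\{z\})$, where $r^+$ results from a
Galerkin step along $z$. Denote its quantities by $z^+$, $J^+$, and $h^+$.
When the residual block has rank one, a step of Algorithm~\ref{alg} replaces
a state by its successor.

\begin{lemma}[Conservation and slow decrease]
\label{lem:invariant}
If $J>1$, then
\[
 \|r^+\|\ge J\kappa^{-1/2}\|r\|,\qquad J^+=J,\qquad
 h^+\ge(1-J^{-2})^{1/2}h .
\]
\end{lemma}

\begin{proof}
Since $r-z\in\cW$, we have $z^Tr=\|r\|^2$ and $z^TAr=z^TAz$. Thus
$r^+=r-\alpha Az$ with $\alpha=\|r\|^2/z^TAz$, and $r^+$ is orthogonal to
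both $z$ and $r$. Moreover, $[r^+,z]=[r,z]$, which with \eqref{eq:state}
proves the first inequality. From $\alpha z^TAr^+=-\|r^+\|^2$ we obtain
\[
 z^+=r^++qz,\qquad q=\|r^+\|^2/\|r\|^2 .
\]
Hence $[r^+,z^+]=q[r,z]$ and $J^+=J$. Finally,
\[
 \Bigl(\frac{h^+}{h}\Bigr)^2=\frac{q^2\|z\|^2}{\|z^+\|^2}
 =1-\frac{\|r^+\|^2}{\|z^+\|^2}\ge1-J^{-2}.\qedhere
\]
\end{proof}

The quantity $J$ is a discrete Wronskian of two solutions of one scalar
recurrence. Ordinary CG starts with $z=r$, so its Wronskian is zero. A single
direction selected from a block can have $J$ of order $\sqrt\kappa$.

\subsection{A floating-point example}
\label{sec:float}

Let $N$ be a power of two, and define
\begin{equation}
 A=\begin{bmatrix}
 4&0&-2N&0\\ 0&N^2+2N+2&0&2-N^2\\
 -2N&0&2N^2&0\\ 0&2-N^2&0&N^2-2N+2\end{bmatrix},\qquad
 B=\begin{bmatrix}4/N&2\tau\\1&0\\0&0\\0&0\end{bmatrix}.
 \label{eq:example}
\end{equation}
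The eigenvalues are $N^2+2\pm\sqrt{N^4+4}$, each double, and
$\kappa=N^2+O(1)$. In this subsection $X_k$, $R_k$, and $Z_k$ denote stored
quantities.

\begin{assumption}[Arithmetic in one step]
\label{ass}
The space $\cP_k$ is selected by line~4 from $Z_k+H_k$, where
$\|H_k\|_2\le\nu_0\|Z_k\|_2$. The last two rows of $H_0$ vanish, as do those
of $Z_0=R_0=B$. For each column $j$,
\begin{align*}
 \|R_{k+1}^{(j)}-(I-\Pi_k^T)R_k^{(j)}\|&\le\nu\|R_k^{(j)}\|,\\
 \|Z_{k+1}^{(j)}-(I-\Pi_k)R_{k+1}^{(j)}\|&\le\nu\|R_{k+1}^{(j)}\|,\\
 \|A(X_{k+1}^{(j)}-X_k^{(j)})+R_{k+1}^{(j)}-R_k^{(j)}\|
 &\le\nu\bigl(\|R_k^{(j)}\|+\|AX_k^{(j)}\|\bigr).
\end{align*}
\end{assumption}

Suppose that $\kappa^2u$ is small and that no underflow or overflow occurs.
The standard bounds for matrix products, positive definite solves, and the
SVD then give these relations with $\nu_0=O(u)$ and $\nu=O(\kappa^2u)$
\cite{Higham,LAPACK}. The condition on $H_0$ holds because Householder
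transformations leave trailing zero rows unchanged. The theorem below thus
allows $\tau$ to be a constant multiple of $u$.

\begin{theorem}[A lower bound in floating-point arithmetic]
\label{thm:float}
There are absolute constants $N_0$ and $c>0$ with the following property. Let
$N\ge N_0$, $0<\eps\le1/3$, $\tau>0$, and $\eta=\max\{\tau,\nu\}$. Suppose that
Assumption~\ref{ass} holds for \eqref{eq:example} and that
\begin{equation}
 10\nu_0\le\tau,\qquad \kappa^{5/2}\eta\ln(1/\eps)\le c\,\eps .
 \label{eq:small}
\end{equation}
Then the stored and true residuals of the first system both have norm at
least $\frac{\eps}{2}\|B^{(1)}\|$ at every step
\[
 1\le k\le\frac{\kappa}{30}\ln\frac1\eps .
\]
\end{theorem}

\begin{proof}
All implied constants are absolute. We take $N_0$ large and $c$ small, and
$k$ stays in the stated range. Then $k\kappa\eta\le c$. In this proof, write
$r_k=R_k^{(1)}$ and $w_k=R_k^{(2)}$. Products of the maps $I-\Pi_j^T$ have norm
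at most $\sqrt\kappa$, and $k\sqrt\kappa\,\eta\le1/2$. Summing the errors gives
\begin{equation}
 \|r_k\|=O(\sqrt\kappa),\qquad\|w_k\|=O(\sqrt\kappa\,\tau).
 \label{eq:size}
\end{equation}
For two lines $\cP,\cP'$ at Euclidean angle $\varphi$, the sine of their angle
in the $A$-inner product is at most $\sqrt\kappa\sin\varphi$. Hence
\begin{equation}
 \|\Pi_\cP-\Pi_{\cP'}\|_2\le\kappa\sin\varphi .
 \label{eq:lipschitz}
\end{equation}
Put $\bar r_k=(I-\Pi_{k-1}^T)r_{k-1}$, and let $\bar z_k$, $J_k$, $h_k$ belong
to the state $(\bar r_k,\cP_{k-1})$. We use the eigenspace of the smaller
eigenvalue.

\emph{The first step.} We have $\sigma_1(B)\sigma_2(B)=2\tau$ and
$\sigma_1(B)^2\le4/3$. Thus $\sigma_2(B)\ge\frac32\tau\sigma_1(B)$, both
directions are retained, and $\cP_0=\spn\{e_1,e_2\}$. With
$\rho=(N^2-2)/(N^2+2N+2)<1$, the exact results of this step are
\begin{equation}
 \bar R_1=\begin{bmatrix}0&0\\0&0\\2&\tau N\\ \rho&0\end{bmatrix},\qquad
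 \bar Z_1=\begin{bmatrix}N&\tau N^2/2\\ \rho^2&0\\2&\tau N\\ \rho&0\end{bmatrix}.
 \label{eq:first}
\end{equation}
Their first columns are $\bar r_1$ and $\bar z_1$. Subtracting
$(\tau N/2)\bar z_1$ from the second column of $\bar Z_1$ leaves a vector of
norm at most $\tau N/\sqrt2$, so
\begin{equation}
 \sigma_2(\bar Z_1)\le\tau\sigma_1(\bar Z_1)/\sqrt2 .
 \label{eq:margin}
\end{equation}
We may take $v_1=e_1+O(1/N)$, supported on coordinates $1,3$, and
$v_2=(e_2+e_4)/\sqrt2+O(1/N)$, supported on coordinates $2,4$. Then
$|[\bar r_1,\bar z_1]|=N/\sqrt2+O(1)$, and
\begin{equation}
 J_1^2=\frac{\kappa}{50}\bigl(1+O(1/N)\bigr),\qquad
 J_1h_1=\frac1{\sqrt2}+O(1/N).
 \label{eq:J1}
\end{equation}

\emph{The induction hypothesis.} For an absolute constant $C$, we prove
\begin{equation}
\begin{gathered}
 \|r_k-\bar r_k\|\le10\eta\|\bar r_k\|,\qquad
 J_k\ge(1-C\kappa\eta)^{k-1}J_1,\\
 h_k\ge\bigl[(1-C\kappa\eta)(1-55/\kappa)^{1/2}\bigr]^{k-1}h_1 .
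\end{gathered}
 \label{eq:induction}
\end{equation}
This holds at $k=1$. Suppose that it holds through step $k$. By
\eqref{eq:state}, \eqref{eq:J1}, and
$(1-55/\kappa)^{k/2}\ge e^{-30k/\kappa}\ge\eps$, it implies
\begin{equation}
 J_k\ge\sqrt{\kappa/55}\ge\sqrt\kappa/8,\qquad\|\bar r_k\|\ge0.6\,\eps .
 \label{eq:floor}
\end{equation}
Assumption~\ref{ass} and \eqref{eq:state} then give
\begin{equation}
 \|Z_k^{(1)}-\bar z_k\|=O(\sqrt\kappa\,\eta)\|\bar r_k\|=O(\eta)\|\bar z_k\|,
 \qquad\|Z_k^{(1)}\|\ge\sqrt\kappa\,\eps/30 .
 \label{eq:column}
\end{equation}

\emph{The rank decision.} We show that
$\sigma_2(Z_k)\le\frac34\tau\sigma_1(Z_k)$. For $k=1$, the errors change the
column difference used in \eqref{eq:margin} by $O(\kappa\eta\tau)$, which is
negligible compared with $\tau N$.

Let $k\ge2$. We may use \eqref{eq:angle} below at step one, where it has
already been established. Let $r^+$ and $w^+$ result from the columns of
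$\bar R_1$ by an exact Galerkin step along $\bar z_1$. Both are orthogonal to
the three-dimensional space $\cP_0+\spn\{\bar z_1\}$. Lemma~\ref{lem:invariant}
gives $\|r^+\|\ge1/4$, so $w^+=\gamma r^+$ with $\gamma=O(\sqrt\kappa\,\tau)$.
By \eqref{eq:lipschitz} and \eqref{eq:first},
\[
 \|r_2-r^+\|=O(\kappa\eta),\qquad\|w_2-w^+\|=O(\kappa^{3/2}\eta\tau).
\]
Thus $\|w_2-\gamma r_2\|=O(\kappa^{3/2}\eta\tau)$. Each later step applies the
same projector to both columns and, by \eqref{eq:size}, adds an error
$O(\kappa\eta\tau)$ to this difference. Therefore
\[
 \|w_k-\gamma r_k\|=O\bigl((\kappa^2+k\kappa^{3/2})\eta\tau\bigr)=O(c\,\eps\tau).
\]
It follows that
$\sigma_2(Z_k)\le\|Z_k^{(2)}-\gamma Z_k^{(1)}\|=O(c\sqrt\kappa\,\eps\tau)$.
Comparison with \eqref{eq:column} proves the assertion.

Since $\nu_0\le\tau/10$, the space $\cP_k$ is a line. Its distance from
$Z_k^{(1)}$ is at most $\sigma_2(Z_k+H_k)+\|H_k\|_2\le\tau\sigma_1(Z_k)$.
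Also $\sigma_1(Z_k)\le2\|Z_k^{(1)}\|$, because $\|Z_k^{(2)}\|=O(\kappa\tau)$.
With \eqref{eq:column}, this gives
\begin{equation}
 \sin\angle(\cP_k,\bar z_k)=O(\eta).
 \label{eq:angle}
\end{equation}

\emph{The next state.} Let $r^+$, $z^+$, and $h^+$ now belong to the exact
successor of $(\bar r_k,\cP_{k-1})$. Lemma~\ref{lem:invariant} and
\eqref{eq:floor} give
\[
 \|r^+\|\ge\tfrac18\|\bar r_k\|,\qquad
 \|z^+\|\ge\tfrac18\sqrt\kappa\,\|r^+\|,\qquad
 |[r^+,z^+]|\ge\tfrac18\|r^+\|\|z^+\|.
\]
By \eqref{eq:lipschitz}, \eqref{eq:induction}, and \eqref{eq:angle},
\[
 \|\bar r_{k+1}-r^+\|=O(\kappa\eta)\|r^+\|,\qquad
 \|\bar z_{k+1}-z^+\|=O(\kappa^{3/2}\eta)\|r^+\|=O(\kappa\eta)\|z^+\|.
\]
Hence $J_{k+1}=J_k(1+O(\kappa\eta))$ and $h_{k+1}=h^+(1+O(\kappa\eta))$. These
implied constants do not depend on $C$, and they determine its value. The
lemma also gives $h^+\ge(1-55/\kappa)^{1/2}h_k$. Finally,
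$\|r_{k+1}-\bar r_{k+1}\|\le\eta\|r_k\|\le10\eta\|\bar r_{k+1}\|$. This proves
\eqref{eq:induction} at step $k+1$.

\emph{The true residual.} The gap $g_k=B^{(1)}-AX_k^{(1)}-r_k$ satisfies
$g_0=0$ and $\|g_{k+1}-g_k\|\le\eta(2\|r_k\|+\|B^{(1)}\|+\|g_k\|)$. Thus
$\|g_k\|=O(k\sqrt\kappa\,\eta)=O(c\,\eps)$. The theorem follows from
\eqref{eq:induction}, \eqref{eq:floor}, and $\|B^{(1)}\|=1+O(N^{-2})$.
\end{proof}

\subsection{Orthonormal right-hand sides and Dubrulle's recurrence}

The preceding blocks $B$ are ill conditioned. Orthonormalizing the right-hand
sides does not prevent slow convergence, because unequal progress in one step
can create the same situation.

\begin{proposition}[Orthonormal right-hand sides]
\label{prop:orthonormal}
Let $N$ be sufficiently large, and let $\kappa$ be the condition number in
\eqref{eq:example}. There are a symmetric positive definite
$\widehat A\in\R^{6\times6}$ with condition number $\kappa$ and constants
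$\chi,\tau_0>0$, depending only on $N$, with the following property. For every
$0<\tau\le\tau_0$, some $\widehat B$ with two orthonormal columns gives, in
exact arithmetic,
\[
 \|R_k\|_2\ge\tfrac12\chi\,e^{-30k/\kappa}\qquad(k\ge2).
\]
The only nonzero singular value discarded is $\sigma_2(Z_2)$.
\end{proposition}

\begin{proof}
Take $A$ and $B$ from \eqref{eq:example}. Put $\mu=N^2$,
$Y=(I-A/\mu)^{-1}B$, and
\[
 \widehat A=\mu I_2\oplus A,\qquad
 \widehat B=\begin{bmatrix}(I-\chi^2Y^TY)^{1/2}\\ \chi Y\end{bmatrix}.
\]
Implied constants may depend on $N$ but not on $\tau$. Let $\iota$ embed
$\R^4$ as the second summand. Then
\[
 \widehat B-\widehat A\widehat B/\mu=\chi\iota B,\qquad
 F:=\widehat B^T\widehat A\widehat B=\mu(I-\chi^2Y^TB),
\]
so that
\[
 R_1=\widehat B-\widehat A\widehat BF^{-1}
 =\chi\bigl(\iota-\chi\widehat A\widehat BF^{-1}Y^T\bigr)B .
\]
Since $\Pi_0\iota=O(\chi)$, both $R_1$ and $Z_1$ have the form
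$\chi(\iota+O(\chi))B$. For small $\chi$, both directions of $Z_1$ are
retained, and $\cP_1$ is within $O(\chi)$ of $\iota(\operatorname{range}B)$.

In \eqref{eq:first}, we have $\bar R_1=L_1B$ and $\bar Z_1=L_2B$, where $L_1$
and $L_2$ do not depend on $\tau$ and are injective on the fixed plane
$\operatorname{range}B$. Consequently,
\[
 R_2=\chi(\iota L_1+O(\chi))B,\qquad Z_2=\chi(\iota L_2+O(\chi))B .
\]
The singular values of $Z_2$ are $\chi(1+O(\chi))$ times those of $\bar Z_1$.
By \eqref{eq:margin}, only $Z_2v$ is retained, where $v=e_1+O(\tau)$ is the
leading right singular vector. This is the direction of the state
$(R_2v,\cP_1)$. By \eqref{eq:J1}, that state has $J^2\ge\kappa/55$ and
$Jh\ge\chi/2$ when $\chi$ and $\tau_0$ are small.

Nothing was discarded before step two, so
$\widehat A\cP_0\subseteq\cP_0+\cP_1$, and $\cP_2$ is conjugate to $\cP_0$ as
well as to $\cP_1$. Thus $R_3$ is orthogonal to the five-dimensional space
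$\cP_0+\cP_1+\cP_2$ and has rank at most one. The vectors $R_kv$ for $k\ge2$
are therefore the residuals of successive states. Lemma~\ref{lem:invariant}
and \eqref{eq:state} give the bound.
\end{proof}

Dubrulle's recurrence with orthonormal search directions \cite{Dubrulle,TMS}
uses no threshold. It replaces line~4 by a Householder QR factorization of
$Z_k$ and keeps all $s$ columns. We use the usual convention that the
reflector for a zero column is the identity.

\begin{corollary}[One small error in Dubrulle's recurrence]
\label{cor:dubrulle}
Fix $N$ as in Proposition~\ref{prop:orthonormal}. For every sufficiently small
$\tau>0$, there is a system of order seven, with condition number $\kappa$ and
two orthonormal right-hand sides, that this recurrence solves in three exact
steps. There is a perturbation of $Z_2$, of relative size at most $2\tau$ in
each column, after which exact arithmetic gives
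$\|R_k\|_2\ge\frac12\chi e^{-30k/\kappa}$ for all $k\ge2$.
\end{corollary}

\begin{proof}
Multiply $\widehat B$ on the right by a rotation through $\pi/4$. In
Algorithm~\ref{alg}, this multiplies all $R_k$ and $Z_k$ by that rotation and
preserves the search spaces. Before the rotation, the second columns of $Z_2$
and $R_3$ were smaller than the first by a factor $O(\tau)$. Afterwards, the
two columns of each have nearly equal norms. Replacing $Z_2$ by its truncated
SVD is therefore a perturbation of the stated size.

Insert a decoupled coordinate in the second position, with eigenvalue $\mu$
and zero right-hand side. For a block of rank one with first column $z\ne0$
and zero second row, Householder QR returns $[\pm z/\|z\|,\ e_2]$. The
direction $e_2$ has no effect, so the residuals are those of
Algorithm~\ref{alg}. Without the perturbation, three conjugate planes fill the
original six-dimensional space, and $R_3=0$.
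\end{proof}

With $\tau$ of the order of $u$, this perturbation lies within the columnwise
backward error bound for Householder QR \cite[Theorem~19.4]{Higham}. We do not
claim that a particular rounding rule produces it. The corollary shows that
such bounds alone cannot yield the rate \eqref{eq:chebyshev} for this
recurrence.

\section{Conclusions}

Singular-value truncation has different effects on two methods that are
equivalent when ranks are exact. In variable-block Lanczos it is a local
error of the size of the threshold. In breakdown-free block CG, one
truncation at an arbitrarily small threshold can reduce the rate to that of
CG restarted every two steps, and in the small-threshold limit this is the
exact worst case. The enlarged model of \cite{Sinha} therefore does not
extend to this method. The slow convergence persists under rounding, down to
the accuracy allowed by \eqref{eq:small}.

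The constant $1/4$ in the iteration count is sharp for $m=1$ in exact
arithmetic. For longer recurrences, our bounds leave a gap between
$1/(2(m+1))$ and $1/4$. The constants in Theorem~\ref{thm:float} are not
optimized, and we have not evaluated $N_0$ or $c$. All the examples use a
double eigenvalue, and they do not show how often the effect occurs on
typical data. They do not apply to methods that stay conjugate to removed
directions for the rest of the run, or to Dubrulle's recurrence with
orthonormal residuals. They give a worst-case reason to be cautious about
orthonormalizing the search directions, in agreement with the recommendation
of \cite{TMS}.

\end{document}
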